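# Global convergence of online estimation for overparameterized mixtures of ECD

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fitting a mixture of elliptically-contoured distributions (ECD) is a nonconvex problem, for which the component-wise information gradient (CIG) method has only had a local guarantee. This paper proves global convergence for a version of the method with decreasing step-sizes and parameters confined to a compact box. The mini-batch size is fixed, and so is the number $K$ of randomly initialized components. On every finite dataset, the likelihood converges to its exact maximum over all mixtures on the box, with probability at least $1-Ce^{-cK}$, where $C,c$ depend on the dataset. This covers Student and generalized Gaussian components with unknown location, scatter and shape (shape above $1/2$ in the second case), and needs no nondegeneracy assumption. On a stream drawn from a finite mixture with known shape, the method recovers that mixture without any separation condition, with probability tending to one as $K$ grows. This is proved for location models, scatter models, and generalized Gaussian location-scatter models of irrational shape above $1/2$ in dimension at least two. Some of these cases require synthetic background samples.**

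***Index Terms*—elliptically-contoured distribution, mixture, online estimation, overparameterization, global convergence**

## I. Introduction

Elliptically-contoured distributions (ECD) describe a cluster of data through a location, a scatter matrix and a shape parameter [2]. The main examples are multivariate generalized Gaussian distributions (MGGD) and multivariate Student T-distributions (MSTD), whose mixtures are standard tools for robust modeling [3]. Zhou, Said and Berthoumieu [1] proposed to estimate such mixtures online, by the component-wise information gradient (CIG) method. Their convergence result assumes that the iterates stay in a region where the cross-entropy is strongly convex. Their experiments, however, start from a random initialization.

Random initialization can fail badly when the number of components is exactly specified [4]. Global guarantees for EM and gradient EM exist for two symmetric Gaussians [5], for Gaussian mixtures on the line [6], for a single Gaussian target [7], and for well-separated isotropic Gaussians [8], [9].

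Another approach views the components as weighted particles. Global optimality with infinitely many particles was obtained in [10], [11], conditionally on convergence. Convergence and global optimality for Gaussian mixtures are studied further in [12]. That work also shows that particles initialized by resampling the data may reach a suboptimal limit, however numerous they are. The closest result to those below is due to Chizat [13]. He proved exact convergence with finitely many particles for regularized problems, using exact gradients, slow position updates, and a nondegeneracy assumption on the solution. For Gaussian mixtures, this assumption is derived from a separation condition in [14]. Stochastic gradients are treated in [15], by adding births and deaths of particles.

These results leave three difficulties. First, the guarantees for EM concern special Gaussian models. Second, the exact result of [13] needs a hypothesis on the unknown solution. Third, the other particle guarantees rely on infinitely many components, or on a supply of new ones.

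This paper addresses them for the CIG method on a compact parameter box, with a fixed number $K$ of components. The results are the following.

- Under a moment condition, the expected excess cross-entropy decays polynomially in $K$ and in the number of updates (Proposition 1).
- On every finite dataset, the method converges to the exact global maximum of the likelihood, except with probability exponentially small in $K$. Location, scatter and shape may all be unknown, with shape above $1/2$ for MGGD (Proposition 3).
- For three classes of models with known shape, the method recovers a finite mixture from a stream, with high probability for large $K$, however much its components overlap (Proposition 4).

Two features of the problem are responsible. The component-wise metric does not multiply the metric of a component by its weight. Light components therefore hardly move, and the weights can be analyzed by the mirror descent argument of [13]. This brings the cross-entropy close to its minimum. The second feature is a gap between the minimum and every other stationary value, which does not close as $K$ grows. Once below the gap, the method has only the minimum left to converge to.

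Section II sets up the problem, and Section III defines the gap. Section IV gives the general convergence results, which Section V applies to MGGD and MSTD. Complete proofs are in the supplementary material.

## II. Formulation of the Problem

An ECD on $\mathbb R^d$ with parameter $\theta=(\mu,\Sigma,\beta)$ has density
$$p(x|\theta)=c(\beta)\det(\Sigma)^{-1/2}g(\delta_\theta(x),\beta),\qquad \delta_\theta(x)=(x-\mu)^\top\Sigma^{-1}(x-\mu).$$
Here $g=\exp(-\delta^\beta/2)$ for MGGD, which is Gaussian when $\beta=1$, and $g=(1+\delta/\beta)^{-(d+\beta)/2}$ for MSTD.

Write $\Sigma=LL^\top$, with $L$ lower triangular. Any of $\mu,L,\beta$ may be known, and is then common to all components. The $m$ remaining coordinates range over a compact box $\Theta\subset\mathbb R^m$, on which $\beta$ and the diagonal of $L$ are positive. Some such restriction is necessary, since the likelihood of a finite dataset is otherwise unbounded.

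A probability measure $\rho$ on $\Theta$ defines the mixture $f_\rho(x)=\int p(x|\theta)\rho(d\theta)$. The data are independent, with a law $P$ that need not belong to the model. The cross-entropy and its minimum are
$$D(\rho)=-\mathbb E_P\ln f_\rho(x),\qquad D^*=\min_\rho D(\rho). \tag{1}$$
The minimum is over all mixing measures, with any number of components. Drawing mini-batches from a dataset, with replacement, amounts to taking its empirical distribution for $P$. Then (1) is the nonparametric maximum likelihood problem [16].

Let $p_0(x)=\min_\Theta p(x|\theta)$. The following condition is assumed throughout.

*Condition (H):* One has $\mathbb E_P|\ln p_0|<\infty$. There exist $\alpha\in(0,1]$ and a function $H\ge1$, with $\mathbb E_PH^2<\infty$, such that for $P$-almost every $x$ and all $\theta,\theta'\in\Theta$,
$$p(x|\theta)+|\nabla p(x|\theta)|\le H(x)p_0(x),\qquad |\nabla p(x|\theta)-\nabla p(x|\theta')|\le H(x)p_0(x)|\theta-\theta'|^\alpha .$$

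Gradients are with respect to the parameter. Under (H), $D$ is weakly continuous, so its minimum is attained, and $0\le D-D^*\le\mathbb E_P\ln H$.

## III. The Component-wise Information Gradient

In [1], the constraint on the weights is removed by writing $w_k=r_k^2$, with $r$ on the unit sphere $S^{K-1}$. The box can be treated in the same way. Write each coordinate as $\theta_i=c_i+a_i\sin\tau_i$, where $\tau$ lies on the torus $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$. Condition (H) carries over to $p(x|\tau)$, after multiplying $H$ by a constant.

Equip $S^{K-1}\times(\mathbb T^m)^K$ with the metric
$$|dr|^2+\sum_{k=1}^K d\tau_k^\top M(\tau_k)\,d\tau_k, \tag{2}$$
where $M$ is any continuous field of positive-definite matrices. The natural choice is the pull-back of the component metric of [1], plus a multiple of the identity, since the pull-back degenerates above the faces of the box. As in [1], no factor $w_k$ appears in (2).

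For $\rho=\sum_kw_k\delta_{\tau_k}$, define
$$u(\tau)=\mathbb E_P\left[\frac{p(x|\tau)}{f_\rho(x)}\right],\qquad\text{so that}\quad\sum_kw_ku(\tau_k)=1 .$$
The gradient of $D$ in the metric (2) has components
$$\nabla_{r_k}D=-2r_k\,(u(\tau_k)-1),\qquad \nabla_{\tau_k}D=-w_kM(\tau_k)^{-1}\nabla u(\tau_k), \tag{3}$$
and squared norm
$$\mathcal G=4\sum_kw_k(u(\tau_k)-1)^2+\sum_kw_k^2\,\nabla u(\tau_k)^\top M(\tau_k)^{-1}\nabla u(\tau_k). \tag{4}$$
Call $\rho$ *stationary* if $\mathcal G=0$. This means that $u=1$ and $\nabla u=0$ at each atom of positive weight.

The problem is said to *have a gap* $\gamma>0$ if no stationary $\rho$, whatever its finite number of atoms, satisfies
$$0<D(\rho)-D^*<\gamma .$$

## IV. Global Convergence of the CIG Method

Initially, $r_k=K^{-1/2}$ and the $\tau_k$ are independent and uniform on $\mathbb T^m$. At step $t\ge1$, the current measure is $\rho_t$, and a fresh mini-batch $B^{(t)}$ of fixed size $b\ge1$ provides
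$$\hat u_t(\tau)=\frac1b\sum_{x\in B^{(t)}}\frac{p(x|\tau)}{f_{\rho_t}(x)} .$$
Substituting $\hat u_t$ for $u$ in (3) gives the updates
$$r\leftarrow\cos(|V|)\,r+\frac{\sin|V|}{|V|}\,V,\qquad V_k=2\tilde\eta_t\,r_k(\hat u_t(\tau_k)-1), \tag{5}$$
$$\tau_k\leftarrow\tau_k+\tilde\eta_t\,w_k\,M(\tau_k)^{-1}\nabla\hat u_t(\tau_k). \tag{6}$$
Both use the values held before the step. The step-size is
$$\tilde\eta_t=\min\Big\{\eta_t,\ \frac1{8\max_k\hat u_t(\tau_k)}\Big\},\qquad\eta_t=\eta_1t^{-a},\qquad\frac2{2+\alpha}\le a<1, \tag{7}$$
where $\eta_1>0$ is arbitrary and does not depend on $K$.

The weight update (5) is that of [1]. The changes are the torus coordinates in (6), and the step-size (7). No component is ever added, removed or restarted. Write $e_t=D(\rho_t)-D^*$.

*Proposition 1 (approximate global optimality):* Under (H), for all $K$, $t$ and $b$,
$$\mathbb E\,e_t\le C\,\frac{\ln(1+s)}{s},\qquad s=\min\{t^{1-a},K^{1/(m+2)}\}, \tag{8}$$
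where $C$ depends only on $\Theta,M,\alpha,a,\eta_1$ and $\mathbb E_PH^2$.

For fixed $K$, the right-hand side of (8) does not tend to zero. A gap removes this residual error.

*Proposition 2 (exact global convergence):* Assume (H), and that the problem has a gap. Then
$$\mathbb P(e_t\to0)\ge1-C\,K^{-1/(m+2)}\ln(1+K). \tag{9}$$
If $H$ is bounded, then
$$\mathbb P(e_t\to0)\ge1-Ce^{-cK}. \tag{10}$$
The constants $C,c>0$ do not depend on $K$ or $b$.

The proof also covers the conic scaling of [13], where $w_k$ in (6) is replaced by a constant $\kappa\le1$. For bounded $H$, the probability of failure is then at most $C(e^{-cK}+e^{-c/\kappa})$.

## V. Mixtures of MGGD and MSTD

In this section $\alpha=1$, except for MGGD with unknown location. There $\alpha=\min\{1,2\beta_{\min}-1\}$, where $\beta_{\min}$ is the smallest allowed shape.

*Proposition 3 (every finite dataset):* Let $P$ have finite support. Let the components be MSTD or MGGD, with any or all of $\mu,\Sigma,\beta$ unknown. For MGGD with unknown location, assume $\beta_{\min}>1/2$. Then (H) holds with bounded $H$, and the problem has a gap. Consequently, with probability at least $1-Ce^{-cK}$, the likelihood converges to its global maximum over all mixing measures on $\Theta$.

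The maximizer need not be unique or nondegenerate, and the data need not be in general position. The restriction $\beta_{\min}>1/2$ makes the MGGD density differentiable at its center.

Proposition 3 holds even though bad local minima can exist for every $K$. Take Cauchy components of unit scale on the line, with $\mu\in[-1,R+1]$, and let the data be $\{0,R\}$. Let $\mu_0$ be the smaller root of $\mu(R-\mu)=1$. For $\rho_0=\delta_{\mu_0}$, one has $u(\mu_0)=1$, $u'(\mu_0)=0$, and $u''(\mu_0)\to-1$ as $R\to\infty$. For large $R$, any $\rho$ supported near $\mu_0$ therefore satisfies
$$D(\rho)-D(\rho_0)\ge1-\int u\,d\rho\ge0 .$$
Placing all $K$ components at $\mu_0$ thus gives a local minimum. Its value is $\ln(\pi R)$, whereas $D^*\le\ln(2\pi)$.

Now let the data be drawn from a finite mixture $f^*=f_{\rho^*}$. For MGGD with unknown scatter, the likelihood ratios may be too large for (H). The following *background device* corrects this. Fix $\lambda\in(0,1)$ and a multivariate Cauchy density $q$. Replace each observation, with probability $\lambda$, by a simulated draw from $q$, and run the method with components $(1-\lambda)p(x|\theta)+\lambda q(x)$. The true mixing measure is still $\rho^*$, and $e_t$ refers to the modified model.

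*Proposition 4 (recovery without separation):* Let $\rho^*=\sum_{j=1}^{K^*}w_j^*\delta_{\theta_j^*}$ have positive weights and distinct atoms in the interior of $\Theta$. Assume that the shape is known, and that one of the following holds.

(i) Only the locations are unknown, and the components are Gaussian or MSTD.

(ii) Only the scatter matrices are unknown, and the components are MSTD, or MGGD with the background device.

(iii) Locations and scatter matrices are unknown, $d\ge2$, and the components are MGGD with irrational $\beta>1/2$, with the background device.

Then (H) holds and the problem has a gap. Bound (9) holds in the Gaussian case of (i), and (10) holds in all other cases. On the event $\{e_t\to0\}$, the measure $\rho_t$, viewed on $\Theta$, converges weakly to $\rho^*$, and $t^{1-a}e_t$ is bounded in probability.

Thus the total weight near each $\theta_j^*$ tends to $w_j^*$, and the weight elsewhere vanishes. The method does not use the value of $K^*$.

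## VI. Conclusion

On a compact parameter box, enough randomly initialized components can replace a good initialization for the CIG method. With high probability, this gives exact likelihood maximization on any finite dataset for the families of Proposition 3, and exact recovery in the models of Proposition 4.

Two limitations remain. The gap is not bounded explicitly, and the number of components required by the proof is exponential in $m$, so the results are suited to low-dimensional data such as color values. Also, for continuous data, exact convergence is not proved when the shape is unknown, nor for Gaussian or MSTD components with both location and scatter unknown. In those cases only Proposition 1 is established, under (H).

## SUPPLEMENTARY MATERIAL

Constants $C,c>0$ may change from line to line, and do not depend on $K,t,b$. Let $\mathcal F_t$ contain the initialization and the mini-batches before step $t$. Let $H_t$ be the average of $H$ over $B^{(t)}$. Then $\hat u_t\le H_t$, $|\nabla\hat u_t|\le H_t$, and $\mathbb E[H_t^2|\mathcal F_t]\le\mathbb E_PH^2$. Also $u$ and $\nabla u$ are bounded by $\mathbb E_PH$.

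Write $S_T=\sum_{t\le T}\eta_t\asymp T^{1-a}$. The choice of $a$ in (7) gives
$$\sum_t\eta_t^2<\infty,\qquad\eta_t^{1+\alpha}\le Ct^{a-2},\qquad\sum_{t\ge T/2}\eta_t^{1+\alpha}\le C/S_T. \tag{11}$$

### A. One step of the method

A superscript $+$ denotes a value after step $t$. A subscript $k$ denotes evaluation at $\tau_k$.

*Lemma 1:* For every $k$,
$$\big|\ln(w_k^+/w_k)-4\eta_t(\hat u_k-1)\big|\le C\eta_t^2H_t^2,\qquad|\tau_k^+-\tau_k|\le C\eta_tw_kH_t. \tag{12}$$
Moreover,
$$e_{t+1}\le e_t-\eta_t\mathcal G_t+\eta_t\xi_t+C\eta_t^{1+\alpha}H_t^2, \tag{13}$$
where $\mathbb E[\xi_t|\mathcal F_t]=0$ and $|\xi_t|\le CH_t$.

*Proof:* If $\tilde\eta_t<\eta_t$, then $8\eta_tH_t>1$. Thus, in all cases,
$$0\le\eta_t-\tilde\eta_t\le8\eta_t^2H_t. \tag{14}$$
Put $y_k=2\tilde\eta_t(\hat u_k-1)$. Since $\sum_kw_k\hat u_k=1$, one has $|\hat u_k-1|\le\max_l\hat u_l$. Hence $|y_k|$ and $|V|=(\sum_kw_ky_k^2)^{1/2}$ are both at most $\min\{1/4,2\eta_tH_t\}$. By (5),
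$$r_k^+/r_k=\cos|V|+y_k\frac{\sin|V|}{|V|}=1+y_k+O(|V|^2),$$
and this ratio exceeds $1/2$. Taking logarithms and using (14) gives the first part of (12). The second part follows from (6).

For a new point $x$, let $o_k=w_kp(x|\tau_k)/f_{\rho_t}(x)$. Jensen's inequality, as in the derivation of EM, gives
$$\ln\frac{f_{\rho_{t+1}}(x)}{f_{\rho_t}(x)}\ge\sum_ko_k\left[\ln\frac{w_k^+}{w_k}+\ln\frac{p(x|\tau_k^+)}{p(x|\tau_k)}\right].$$
By (H), $\nabla\ln p(x|\cdot)$ is $\alpha$-Hölder with constant $CH(x)^2$. Also $\mathbb E_Po_k=w_ku_k$ and $\mathbb E_P[o_k\nabla\ln p(x|\tau_k)]=w_k\nabla u_k$. Integration over $x$ yields
$$e_{t+1}-e_t\le-\sum_kw_ku_k\ln\frac{w_k^+}{w_k}-\sum_kw_k\nabla u_k\cdot(\tau_k^+-\tau_k)+C\max_k|\tau_k^+-\tau_k|^{1+\alpha}.$$
By (6), (12) and (14), this is at most $-\eta_t\hat{\mathcal G}+C\eta_t^{1+\alpha}H_t^2$, where
$$\hat{\mathcal G}=4\sum_kw_ku_k(\hat u_k-1)+\sum_kw_k^2\,\nabla u_k^\top M_k^{-1}\nabla\hat u_k .$$
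Since $\sum_kw_k(u_k-1)=0$, the conditional mean of $\hat{\mathcal G}$ is $\mathcal G_t$. Take $\xi_t=\mathcal G_t-\hat{\mathcal G}$. ∎

### B. Proof of Proposition 1

Fix a minimizer $\rho^\circ$ of $D$, lifted to the torus. Let $Z_t$ be the average of $\ln(f_{\rho^\circ}/f_{\rho_t})$ over $B^{(t)}$. Then $\mathbb E[Z_t|\mathcal F_t]=e_t$ and $|Z_t|\le H_t$.

For an integer $N\ge2$, divide the torus into $N^m$ equal cubes. Let $E_N$ be the event that each cube initially contains at least $K/(2N^m)$ components. The Chernoff bound gives
$$\mathbb P(E_N^c)\le N^m\exp\big(-K/(8N^m)\big). \tag{15}$$

*Lemma 2:* Let $A_T=\sum_{t\le T}\eta_tH_t$. On $E_N$, for every $T$,
$$\sum_{t\le T}\eta_tZ_t\le C\Big(\ln N+\sum_{t\le T}\eta_t^2H_t^2+\frac{A_T}N+\frac{N^mA_T^2}K\Big). \tag{16}$$

*Proof:* The weights sum to one. By (12), the total distance traveled by all components during the first $T$ steps is therefore at most $CA_T$, whatever the value of $K$.

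Fix $\tau\in\mathbb T^m$, and consider the components that start in its cube. At least half of them travel no farther than $CN^mA_T/K$. These number at least $K/(4N^m)$, so one of them has final weight at most $4N^m/K$. Call its index $k$. Its initial weight was $1/K$, and summing (12) gives
$$4\sum_{t\le T}\eta_t\big(\hat u_t(\tau_k^{(t)})-1\big)\le\ln(4N^m)+C\sum_{t\le T}\eta_t^2H_t^2 .$$
This component stays within $C(1/N+N^mA_T/K)$ of $\tau$, and $\hat u_t$ is $H_t$-Lipschitz. Hence $\sum_{t\le T}\eta_t(\hat u_t(\tau)-1)$ is bounded by the right-hand side of (16).

The bound holds for all $\tau$ simultaneously. Integrate it against $\rho^\circ$, and use $\ln z\le z-1$ to get $Z_t\le\int\hat u_t\,d\rho^\circ-1$. ∎

With $s$ as in (8), take $T=\lfloor s^{1/(1-a)}\rfloor\le t$ and $N=\lceil s\rceil+1$. Then $S_T\asymp s$ and $K/N^m\ge cs^2$, so (15) gives $\mathbb P(E_N^c)\le C/s$.

The event $E_N$ depends only on the initialization, $\mathbb EA_T^2\le CS_T^2$, and the $e_i$ are bounded. Taking expectations in (16) therefore gives
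$$\sum_{i\le T}\eta_i\,\mathbb Ee_i\le C\ln(1+s).$$
The sum of $\eta_i$ over $T/2\le i\le T$ is at least $cs$. Some $i$ in this range thus has $\mathbb Ee_i\le C\ln(1+s)/s$. By (11) and (13), $\mathbb Ee_t\le\mathbb Ee_i+C/s$. ∎

### C. Proof of Proposition 2

The Robbins–Siegmund theorem [17] concerns nonnegative adapted sequences with $\mathbb E[X_{t+1}|\mathcal F_t]\le X_t-Y_t+\epsilon_t$ and $\sum\epsilon_t<\infty$. It states that, almost surely, $X_t$ converges and $\sum Y_t<\infty$. By (13), $e_t$ has a limit $e_\infty$, and $\sum\eta_t\mathcal G_t<\infty$.

Since $\sum\eta_t=\infty$, it follows that $\liminf\mathcal G_t=0$. The state space is compact, and $D$ and $\mathcal G$ are continuous on it. Hence $D^*+e_\infty$ is the value of $D$ at a stationary measure. The gap then implies that, almost surely,
$$e_\infty=0\quad\text{or}\quad e_\infty\ge\gamma. \tag{17}$$
Markov's inequality and (8), with $t\to\infty$, prove (9).

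Now let $H$ be bounded. It suffices to prove (10) for large $K$. On $E_N$, (16) becomes
$$\sum_{t\le T}\eta_tZ_t\le C_0\big(\ln N+S_T/N+N^mS_T^2/K\big). \tag{18}$$
Choose $c_0>0$ with $\sum_{T/2\le t\le T}\eta_t\ge c_0S_T$ for all $T$, and put $\gamma'=c_0\gamma/16$. Fix $N$ with $C_0/N\le\gamma'$. Let $T$ be the largest integer with $C_0N^mS_T/K\le\gamma'$. Then $S_T\asymp K$. For large $K$, the right-hand side of (18) is at most $3\gamma'S_T$.

The martingale $\sum\eta_t(e_t-Z_t)$ has increments bounded by $C\eta_t$. By Azuma's inequality, its value at $T$ is at most $\gamma'S_T$, except with probability $e^{-cK^2}$. Outside this event, and on $E_N$,
$$\sum_{t\le T}\eta_te_t\le c_0\gamma S_T/4 .$$
Thus $e_i\le\gamma/4$ for some $i\in[T/2,T]$.

Next consider the partial sums of $\sum_{t\ge T/2}\eta_t\xi_t$. By the maximal form of Azuma's inequality, all have absolute value at most $\gamma/8$, except with probability $2\exp(-cT^{2a-1})$. Since $a\ge2/3$, one has $T^{2a-1}\ge T^{1-a}\ge cK$. Summing (13) from $i$ onwards now gives
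$$e_\infty\le\gamma/4+\gamma/4+C/S_T<\gamma .$$
Together with (15) and (17), this proves (10). ∎

For the conic scaling, Lemma 1 holds with $\kappa$ in place of $w_k$ in the displacement bound, and $\kappa w_k$ in place of $w_k^2$ in $\mathcal G$. The stationary measures are unchanged. The last term of (18) becomes $\kappa N^mS_T^2$. For small $\kappa$, the same proof with $S_T\asymp1/\kappa$ gives the bound stated in Section IV.

### D. Proof of Proposition 3

First consider (H), for $x$ in a bounded set. MSTD densities are smooth and positive, so $H$ can be taken constant. For MGGD, write $\delta=|z|^2$, with $z=L^{-1}(x-\mu)$. The function $|z|^{2\beta}$ has partial derivatives $2\beta|z|^{2\beta-2}z$ and $2|z|^{2\beta}\ln|z|$. On bounded sets, both are Hölder of order $\min\{1,2\beta_{\min}-1\}$ in $(z,\beta)$. If $\mu$ is known, all derivatives of $\delta^\beta$ in $(L,\beta)$ are bounded, for any $\beta_{\min}>0$. This proves (H).

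Let $x_1,\dots,x_n$ be the support of $P$, and let $\rho$ be stationary. The vector $(f_\rho(x_i))_{i\le n}$ is a convex combination of the vectors $(p(x_i|\tau_k))_{i\le n}$ with $w_k>0$. By Carathéodory's theorem, it is a convex combination of at most $n+1$ of them, as in [16]. Let $\rho'$ be the corresponding mixing measure.

Both $D$ and $u$ depend on the measure only through this vector. So $D(\rho')=D(\rho)$, and $\rho'$ is again stationary. After padding with zero weights, (3) shows that $\rho'$ is a critical point of the $C^1$ function
$$D:S^n\times(\mathbb T^m)^{n+1}\to\mathbb R. \tag{19}$$
Every stationary value, for every $K$, is therefore a critical value of this single function.

Represent the torus by $[0,2\pi]^m$. The function (19) is built from algebraic operations, $\exp$, $\ln$, and analytic functions restricted to compact intervals, namely $\sin$ and $c(\beta)$. It is thus definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, and so is its critical set. Every definable set is a finite union of connected $C^1$ submanifolds [18]. Along each piece of the critical set, $D$ has zero derivative, so it is constant.

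Hence (19) has finitely many critical values, which gives the gap. Proposition 2 completes the proof. ∎

### E. Regularity and an inverse bound for Proposition 4

Besides (H), the proof uses the following property:
$$\theta\mapsto H(\cdot)\,p(\cdot|\theta)/f^*(\cdot)\quad\text{is }C^2\text{ from }\Theta\text{ to }L^2(P). \tag{20}$$
With the background device, (H) and (20) refer to the modified densities. They are checked as follows.

- For MSTD with known shape, the ratios $p(x|\theta)/p(x|\theta')$ are bounded uniformly in $x$. So are the parameter derivatives of $\ln p$ of orders one to three. Thus $H$ can be taken constant.
- For the Gaussian location model, the same quantities are bounded by $Ce^{C|x|}$, which has all moments under $P$.
- With the background device, every component is comparable to $q$. For large $|x|$, the MGGD density and its parameter derivatives decay faster than any power. With the bounds of Section D, this gives a constant $H$. In case (ii), these bounds also give (20).
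- In case (iii), the only possible singularity of the second derivatives is of order $|x-\mu|^{2\beta-2}$. It is square integrable, since $\beta>1/2$ and $d\ge2$. Continuity of affine changes of variable in $L^2$ then gives (20).

The integrability of $\ln p_0$ is immediate in each case.

From now on, measures are viewed on $\Theta$. Let $\Theta_j$ be the Voronoi cells of the $\theta_j^*$, and let $\Delta(\theta)=\min_j|\theta-\theta_j^*|$. Define a loss of the type used in [19],
$$W(\rho)=\int\Delta^2d\rho+\sum_j\Big(|\rho(\Theta_j)-w_j^*|+\Big|\int_{\Theta_j}(\theta-\theta_j^*)\,d\rho\Big|\Big).$$

*Lemma 3:* In cases (i)–(iii), every probability measure $\rho$ on $\Theta$ satisfies
$$W(\rho)\le C\,\|f_\rho-f^*\|_1 . \tag{21}$$

*Proof:* The background device only multiplies $\|f_\rho-f^*\|_1$ by $1-\lambda$, so it can be ignored. Let $\mathcal U$ be the space of functions $\theta\mapsto\int\varphi(x)p(x|\theta)\,dx$, with $\varphi$ bounded. Each $\psi\in\mathcal U$ satisfies
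$$\Big|\int\psi\,d(\rho-\rho^*)\Big|\le C_\psi\|f_\rho-f^*\|_1 . \tag{22}$$
Let $\overline{\mathcal U}$ be the closure of $\mathcal U$ in $C^2(\Theta)$. Complex values are allowed in Step 1, and real parts are taken afterwards.

*Step 1.* There is a nonempty open set $\Omega\subset\mathbb R^d$ such that
$$\omega\,\ell_v^{\,l}\in\overline{\mathcal U}\qquad\text{for all }v\in\Omega\text{ and all integers }l\ge0, \tag{23}$$
with $\omega$ and $\ell_v$ as follows.

| Case | $\omega(\theta)$ | $\ell_v(\theta)$ |
|---|---|---|
| (i) | $1$ | $v^\top\mu$ |
| (ii) | $1$ | $v^\top\Sigma v$ |
| (iii) | $\det(\Sigma)^{-1/2}$ | $\delta_\theta(v)$ |

In case (i), the choice $\varphi=e^{itv^\top x}$ gives $e^{it\ell_v}$ times a constant, which is nonzero for small real $t$. Differentiating $e^{it\ell_v}$ at $t=0$ gives (23).

In case (ii), take $v\ne0$ and $\varphi=|v^\top(x-\mu)|^{2it}$. This gives $\ell_v^{it}$ times a constant, again nonzero for small real $t$. The map $t\mapsto\ell_v^{it}$ is entire, with values in $C^2(\Theta)$. The identity theorem, applied in the quotient by $\overline{\mathcal U}$, shows that all its values lie in $\overline{\mathcal U}$.

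In case (iii), the density is jointly smooth for large $|x|$. Taking approximate identities for $\varphi$ shows that $p(x|\cdot)\in\overline{\mathcal U}$ whenever $|x|>s_0$, for some $s_0$. Fix a unit vector $\nu$, and put
$$Q_\theta(z)=(\nu-z\mu)^\top\Sigma^{-1}(\nu-z\mu).$$
After increasing $s_0$, one has $\operatorname{Re}Q_\theta(z)>0$ for complex $|z|\le1/s_0$, uniformly in $\theta$ and $\nu$. Therefore
$$F(y,z)=\omega\exp\big(-y\,Q_\theta(z)^\beta/2\big)$$
is holomorphic for $y\in\mathbb C$ and $|z|<1/s_0$, with values in $C^2(\Theta)$.

For real $\zeta>\ln s_0$, the function $F(e^{2\beta\zeta},e^{-\zeta})$ is a constant multiple of $p(e^\zeta\nu|\cdot)$, so it lies in $\overline{\mathcal U}$. By the identity theorem, it does so whenever $\operatorname{Re}\zeta>\ln s_0$.

Now replace a real $\zeta$ by $\zeta+2\pi ik$, with $k\in\mathbb Z$. The second argument of $F$ is unchanged, while the first is multiplied by $e^{4\pi i\beta k}$. Since $\beta$ is irrational, this produces infinitely many points of a circle. The identity theorem, this time in $y$, gives $F(y,e^{-\zeta})\in\overline{\mathcal U}$ for every $y$.

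Differentiation at $y=0$ shows that $\omega\,\ell_v^{\beta l}\in\overline{\mathcal U}$ for all $l\ge0$ and $|v|>s_0$. The range of $\ell_v$ is a compact subset of $(0,\infty)$. Polynomials in $\ell_v^\beta$ therefore approximate each $\ell_v^{\,l}$ in $C^2$, which proves (23).

*Step 2.* In all three cases, $\ell_v(\theta)-\ell_v(\theta')$ is a nonzero polynomial in $v$ when $\theta\ne\theta'$. So is $\xi\cdot\nabla\ell_v(\theta)$, for any nonzero $\xi\in\mathbb R^m$. Consider the linear map
$$J\psi=\big(\psi(\theta_j^*),\nabla\psi(\theta_j^*)\big)_{j\le K^*}.$$
Suppose that $\sum_j[c_j\psi(\theta_j^*)+\xi_j\cdot\nabla\psi(\theta_j^*)]=0$ for all $\psi\in\overline{\mathcal U}$. For almost every $v\in\Omega$, the numbers $\ell_v(\theta_j^*)$ are distinct. By Hermite interpolation, a polynomial $R$ can have arbitrary values and first derivatives at these numbers. Taking $\psi=\omega R(\ell_v)$ first gives $\xi_j\cdot\nabla\ell_v(\theta_j^*)=0$, hence $\xi_j=0$, and then $c_j=0$.

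Thus $J$ maps $\overline{\mathcal U}$ onto $\mathbb R^{K^*(m+1)}$. Since the target is finite-dimensional, $J$ is also onto from $\mathcal U$. Fix a linear right inverse with values in $\mathcal U$.

*Step 3.* Squared polynomials vanishing at the atoms are a familiar tool in the method of moments [20]. Integrating over a closed ball in $\Omega$, set
$$\Psi(\theta)=\omega(\theta)\int\prod_j\big(\ell_v(\theta)-\ell_v(\theta_j^*)\big)^2dv .$$
By (23), $\Psi\in\overline{\mathcal U}$. A product of nonzero polynomials is nonzero. So $\Psi$ vanishes only at the $\theta_j^*$, and its Hessian there is positive-definite. By compactness, $\Psi\ge c_1\Delta^2$ for some $c_1>0$.

Approximate $\Psi$ by an element of $\mathcal U$, and correct it with the right inverse of $J$. This gives $\psi\in\mathcal U$ with $J\psi=0$ and $\|\nabla^2(\psi-\Psi)\|\le c_1$ on $\Theta$. Taylor's formula yields $\psi\ge c_1\Delta^2/2$. By (22),
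$$\int\Delta^2d\rho\le C\|f_\rho-f^*\|_1 .$$
Finally, take $\psi\in\mathcal U$ such that $J\psi$ is a coordinate vector. By Taylor's formula on each cell, $\int\psi\,d(\rho-\rho^*)$ equals the corresponding mass or first-moment coordinate in $W$, up to $O(\int\Delta^2d\rho)$. Applying (22) once more proves (21). ∎

Inequality (21) fails for Gaussians with both location and scatter unknown. The mixture $\frac12\mathcal N(s,1-s^2)+\frac12\mathcal N(-s,1-s^2)$ is within $O(s^4)$ of $\mathcal N(0,1)$ in $L^1$, while $W\asymp s^2$. This is why Proposition 4 omits that model.

### F. Proof of Proposition 4

The next lemma is a gradient inequality on a sublevel set that does not depend on $K$. An inequality in this spirit was obtained for two-layer networks in [21].

*Lemma 4:* There exist $\gamma,C>0$ such that every $K$-component measure with $e=D(\rho)-D^*\le\gamma$ satisfies
$$e\le C\sqrt{K\mathcal G}. \tag{24}$$

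*Proof:* Write $W=W(\rho)$. Here $e$ is the Kullback–Leibler divergence $\mathrm{KL}(f^*\|f_\rho)$, so Pinsker's inequality and (21) give $W\le C\sqrt e$.

Let $\phi=f^*/f_\rho-1$. Since $f^*/f_\rho\le H$, one has $|\phi|\le H|f_\rho-f^*|/f^*$. Taylor's formula on each cell, together with (20), gives $\|\phi\|_{L^2(P)}\le CW$. Now
$$U(\theta):=u(\theta)-1=\mathbb E_P\big[\phi(x)\,p(x|\theta)/f^*(x)\big].$$
By (20) and the Cauchy–Schwarz inequality, there is a modulus of continuity $\epsilon$, independent of $\rho$, such that
$$\|\nabla^2U\|\le CW,\qquad\|\nabla^2U(\theta)-\nabla^2U(\theta')\|\le W\epsilon(|\theta-\theta'|). \tag{25}$$
The chi-square divergence is
$$\chi^2:=\int\frac{(f^*)^2}{f_\rho}\,dx-1=\sum_jw_j^*U(\theta_j^*). \tag{26}$$
It satisfies $e\le\chi^2$ and $\|f_\rho-f^*\|_1^2\le\chi^2$. In particular, $W^2\le C\chi^2$.

Let $O_j$ be the closed ball of radius $h\le h_0$ about $\theta_j^*$. Here $h_0\le1$ is fixed so that these balls lie in the interiors of their cells. If $W$ is small in terms of $h$, then
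$$\rho(O_j)\ge w_j^*-W-W/h^2\ge w_j^*/2,\qquad\Big|\int_{O_j}(\theta-\theta_j^*)\,d\rho\Big|\le2W/h\le1 .$$
The balls stay away from the faces of the box, so $|\nabla_\theta U|\le C|\nabla_\tau u|$ on them. By (4) and the Cauchy–Schwarz inequality,
$$I_j:=\int_{O_j}\big(|U|+|\nabla U|\big)\,d\rho\le C\sqrt{K\mathcal G}.$$
Integrating $|\nabla U(\theta_j^*)|\le|\nabla U(\theta)|+CW|\theta-\theta_j^*|$ over $O_j$ gives
$$|\nabla U(\theta_j^*)|\le C(I_j+W^{3/2}).$$
The trapezoidal rule is exact for the derivative of a quadratic function. By (25), for $\theta\in O_j$,
$$\Big|U(\theta_j^*)-U(\theta)-\tfrac12\big(\nabla U(\theta)+\nabla U(\theta_j^*)\big)\cdot(\theta_j^*-\theta)\Big|\le W\epsilon(h)|\theta-\theta_j^*|^2 .$$
Integrate this over $O_j$, and insert the preceding bounds into (26). The result is
$$\chi^2\le C\sqrt{K\mathcal G}+C\Big(\epsilon(h)+\frac{\sqrt W}h\Big)W^2,$$
where $C$ does not depend on $h$.

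Choose $h$ small, and then $\gamma$ small. Since $W\le C\sqrt\gamma$ and $W^2\le C\chi^2$, the last term is at most $\chi^2/2$. This proves (24). ∎

Setting $\mathcal G=0$ in (24) shows that the problem has a gap, so Proposition 2 applies. If $e_t\to0$, then $W(\rho_t)\to0$, and $\rho_t$ converges weakly to $\rho^*$.

For the rate, fix $K$ and an integer $n$. For $t\ge n$, let
$$z_t=\mathbb E\big[e_t\,\mathbf 1\{e_i\le\gamma\text{ for }n\le i\le t\}\big].$$
By (11), (13), (24) and Jensen's inequality, there is $c_K>0$ such that
$$z_{t+1}\le z_t-c_Kt^{-a}z_t^2+Ct^{a-2}.$$
Use $z_t^2\ge2z_ty-y^2$, with $y=t^{a-1}/(2c_K)$. This gives
$$t\,z_{t+1}\le(t-1)z_t+C_Kt^{a-1},$$
and summation yields $z_t=O(t^{a-1})$. The events $\{e_i\le\gamma\text{ for all }i\ge n\}$ increase with $n$, and their union contains $\{e_t\to0\}$. Markov's inequality now shows that $t^{1-a}e_t$ is bounded in probability on that event. ∎
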